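# ProbeFL: The Optimal Rate of Federated Learning from Sparsified Gradients without Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-demand federated learning (FL) frameworks such as AnycostFL let each device discard the smallest entries of its update, keep no record of them, and leave the repair to the server. We determine how much any server can repair. Consider $I$ devices with heterogeneous, smooth and strongly convex losses on $J\ge I$ parameters. For a fixed condition number and any fixed fraction of retained entries in $(0,1)$, the minimax excess loss after $T$ rounds is, up to logarithmic factors, proportional to
$$\min\Big\{1,\ \frac{J}{IT},\ \frac{J^2}{IT^{3/2}}\Big\}.$$
The upper bound is attained by a server-side scheme, named ProbeFL, which reaches the exact optimum even if every message contains a single entry. Error feedback is therefore not needed for convergence. The lower bound covers every randomized server. It shows that no aggregation rule converges linearly, and that none leaves the error floor before the number of messages is comparable to the number of parameters.

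## I. Introduction

Edge devices in FL often meet their communication budgets by uploading only the largest entries of their updates. AnycostFL, proposed by Li et al. [1], is a representative design. Each device picks its own budget in each round and stores nothing between rounds. The server compensates with an element-wise aggregation whose coefficients minimize an error bound. The convergence theorem in [1] assumes $\|\nabla F_i\|^2\le\varepsilon\|\nabla F\|^2$, which forces all local losses to share one minimizer.

This leaves open the question behind that design: *what accuracy can the best server obtain from such updates when the local data really differ?* Plain averaging of sparsified gradients can diverge [2], and its error bounds contain a term that does not vanish with time [3]. The standard remedies change the device, most often by adding an error-feedback memory [4], [5]. The failure of averaging, however, does not show that the missing information is lost. A server can remember every message and choose where the next gradient is computed.

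In this paper, we answer the question for smooth, strongly convex losses. Write
$$R(J)=\min\Big\{1,\ \frac{J}{IT},\ \frac{J^2}{IT^{3/2}}\Big\}.\tag{1}$$
Up to logarithmic factors, the best worst-case loss follows $R(J)$ through three phases. It stays on a plateau until $T\approx J/I$, decays as $1/T$ until $T\approx J^2$, and decays as $T^{-3/2}$ afterwards.

The paper makes three contributions.

- We design ProbeFL, which turns sparsified gradients into nearly unbiased estimates of full gradients. It needs no memory, randomness or extra message on the device.
- We prove that ProbeFL attains the rate $R(J)$ at every level of heterogeneity. To our knowledge, this is the first exact convergence guarantee for such devices.
- We prove a lower bound for all servers that matches in $I$, $J$ and $T$ simultaneously, up to logarithmic factors. It holds even if devices keep 99% of the entries.

Section II reviews earlier work. Section III describes ProbeFL, and Section IV states the upper and lower bounds. Section V compares them with known guarantees, and Section VI concludes. The longer proofs are in the appendices.

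## II. Related Work

*Device-side Corrections.* Error feedback stores the discarded part of an update and sends it later [4]. EF21 converges linearly on heterogeneous data [5]; see [6] for a recent tight analysis of error feedback. Other methods make the compressor unbiased [7], or compress the difference from the previous global update [8]. All of them change what the device sends. Lower bounds such as [9] also let devices choose the vector to be compressed, so they do not measure the cost of omitting these corrections.

*Inexact Gradient Models.* Sparsification can be treated as an unknown gradient error of bounded size. With both relative and absolute errors, this yields convergence to a neighborhood [10], [11]. Lower bounds for purely relative errors appear in [12]. These models forget that the reported entries are the largest ones, and our scheme relies on that fact.

*Techniques Used Here.* A convex function that is bounded below is determined, up to a constant, by the norm of its gradient [13], [14]. Our path representation is a quantitative relative of this principle. It uses the Lasso path, whose link to greedy coordinate updates is classical [15]. Away steps give linear convergence for related greedy methods [16], but they need gradient entries that our server cannot see. We also use two-point gradient estimates [17], stratified sampling [18], multilevel Monte Carlo for parametric integrals [19], and Gaussian priors for randomized lower bounds [20]. The exponent $3/2$ is that of randomized integration of Lipschitz functions [21]. The new ingredients are the solver in Section III-C and the reductions, in both directions, between sparsified FL and parametric integration.

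## III. Training with ProbeFL

We first give the overall procedure. We then describe its components: threshold path representation (TPR), shrink-and-release (SAR), and multilevel gradient synthesis (MGS).

### A. Outline of ProbeFL

There are $I\ge2$ devices with local losses $F_i:\mathbb R^J\to\mathbb R$, where $J\ge3$. The global loss is $F=\frac1I\sum_iF_i$, and its minimizer is $w^*$. We write $u^{[j]}$ for the $j$-th entry of $u$ and $\|\cdot\|$ for the Euclidean or operator norm. The map $\mathrm{top}_K$ keeps the $K$ entries of largest magnitude, with ties broken by index, and sets the others to zero.

In round $t$, the server sends a model $w_{t,i}$ to device $i$, and the device replies with
$$\mathrm{top}_{K_{t,i}}\big(\nabla F_i(w_{t,i})\big).\tag{2}$$
The budgets follow an arbitrary schedule with $1\le K^{\min}\le K_{t,i}\le K^{\max}$. We put $\beta=K^{\min}/J$. The analysis in [1, Appendix A] likewise models both shrinking and sparsification as the removal of the smallest entries.

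We choose units in which each $F_i$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and satisfies $\|\nabla F_i(0)\|\le1$ (see Section IV-A). Starting from $w=0$, ProbeFL repeats three steps.

1. *Probing.* For all devices in parallel, SAR evaluates a scalar function defined by TPR at random points near $w$.
2. *Synthesis.* MGS combines these values into an estimate $\hat g_i$ of $\nabla F_i(w)$, with independent randomness for each device.
3. *Aggregation.* The server replaces $w$ by the projection of $w-\frac1{\kappa I}\sum_i\hat g_i$ onto the unit ball.

### B. Threshold Path Representation

Fix a device and write $f=F_i$. For a model $w$ and a threshold $\tau\ge0$, let
$$\Phi(u)=f(w+u)+\tau\|u\|_1,\qquad u(\tau,w)=\arg\min_u\Phi(u).\tag{3}$$
As $\tau$ decreases, $w+u(\tau,w)$ travels from $w$ to the minimizer of $f$. Every displaced coordinate has a gradient entry of maximal magnitude. For $s\in[0,1]$, define
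$$\tau(s)=\frac{3\kappa}{\sqrt J}\big((1+\sqrt J)^s-1\big),\qquad \phi(s,w)=\tau'(s)\,\|u(\tau(s),w)\|_1.\tag{4}$$
We will show that $\phi(\cdot,w)$ integrates to $f(w)-\min f$. Differences of $\phi$ in $w$ therefore carry information about all gradient entries, including the discarded ones.

### C. Shrink-and-Release

To evaluate $\phi$, the server must solve (3) very accurately. A reply shows which coordinates of $u$ should grow, but it can hide those that should shrink. SAR shrinks every coordinate until it reaches zero or the device objects. A fixed step length is shared among the remaining coordinates, so they move faster as their number falls.

Let $\mathrm{soft}(g)^{[j]}=\mathrm{sgn}(g^{[j]})\max\{|g^{[j]}|-\tau,0\}$. Given a step length $a>0$, set
$$B=\lceil\log_2J\rceil+1,\quad p=\lceil168\kappa B/\beta\rceil,\quad n=Bp,\quad E=7\kappa na^2/\beta.\tag{5}$$

*1) One sweep.* Start from a point $u_0$ and $\mathcal C_{-1}=\{1,\dots,J\}$. For $t=0,\dots,n-1$, send $w+u_t$ to the device and compute
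$$\begin{aligned}
r_t&=\mathrm{soft}(\text{reply}),\\
\mathcal C_t&=\{j\in\mathcal C_{t-1}:\ u_t^{[j]}u_0^{[j]}>0,\ \ r_t^{[j]}u_0^{[j]}\ge0\},\\
u_{t+1}&=u_t-d_t-r_t/(2\kappa).
\end{aligned}\tag{6}$$
Here $d_t^{[j]}=\mathrm{sgn}(u_t^{[j]})\min\{|u_t^{[j]}|,\,a/\sqrt{|\mathcal C_t|}\}$ for $j\in\mathcal C_t$, and $d_t^{[j]}=0$ otherwise.

*2) Output of a sweep.* Apply the first of these rules that fits.

- (a) If $\sum_t\|r_t\|^2\ge16\kappa E$, return $u_n$.
- (b) If $\|u_t-u_0\|^2\ge12E$ for some $t\le n$, return $(u_0+u_t)/2$.
- (c) Otherwise return $\tilde u$, where $\tilde u^{[j]}=u_0^{[j]}$ if $r_t^{[j]}u_0^{[j]}<0$ for some $t$, and $\tilde u^{[j]}=0$ if not.

*3) Halving.* Start with $u=0$ and $\Delta=5\kappa^2$. Choose $a$ so that $38\kappa nE=\Delta$. Run sweeps, each from the previous output, until rule (c) applies. Then halve $\Delta$ and repeat. For a target accuracy $\delta$, stop when $\tau'(s)\sqrt{2J\Delta}\le\delta$ and report $\tau'(s)\|u\|_1$.

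### D. Multilevel Gradient Synthesis

MGS takes a model with $\|w\|\le1$, a budget of $P\ge2$ evaluations of $\phi$, and an integer $L\ge1$. For a function $\varphi$, a unit vector $e$ and $0<h\le1$, let
$$D_h\varphi(e)=\frac{\varphi(w+he)-\varphi(w-he)}{2h}.$$
We abbreviate $\phi_s=\phi(s,\cdot)$.

*1) Small budgets.* If $P<4(L+1)J^2$, let $N=\lfloor P/2\rfloor$ and $h=2^{-L}$. Draw independent uniform points $s_k\in[0,1]$ and uniform unit vectors $e_k$. Return
$$\hat g=\frac JN\sum_{k=1}^ND_h\phi_{s_k}(e_k)\,e_k.\tag{7}$$

*2) Large budgets.* Otherwise let $N=\lfloor P/(4(L+1)J)\rfloor\ge J$ and $h_l=2^{-l}(J/N^3)^{1/4}$ for $0\le l\le L$. Put $\mathcal D_0=D_{h_0}$, and $\mathcal D_l=D_{h_l}-D_{h_{l-1}}$ for $l\ge1$.

For a direction $e$ and a level $l$, choose one of the $2^l$ dyadic subintervals of $[0,1]$ uniformly. Split it into $N$ equal cells, and draw an independent uniform point $s_k$ in each cell. With a uniformly random orthonormal basis $e_1,\dots,e_J$, return
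$$\hat g=\sum_{j=1}^J\sum_{l=0}^LY_l(e_j)\,e_j,\qquad Y_l(e)=\frac1N\sum_{k=1}^N\mathcal D_l\phi_{s_k}(e).\tag{8}$$
Finer differences are integrated over shorter intervals, which gives every level the same variance bound.

## IV. Theoretical Analysis and Optimality

We first define the best achievable loss, and then bound it from both sides. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

### A. Assumptions and Problem Formulation

**Assumption 1.** Each $F_i$ is $\nu$-strongly convex and has a $\lambda$-Lipschitz gradient. We put $\kappa=\lambda/\nu$.

**Assumption 2.** $\|\nabla F_i(0)\|\le\zeta$ for every $i$.

Replacing $F_i(w)$ by $\nu\zeta^{-2}F_i(\zeta w/\nu)$ gives the units of Section III.

Up to a factor of order $\kappa$, the parameter $\zeta$ plays the role of the usual heterogeneity $\zeta_*=\max_i\|\nabla F_i(w^*)\|$. Assumption 2 implies $\zeta_*\le2\kappa\zeta$. Conversely, sparsified gradient descent on a single device converges linearly to that device's minimizer [2]. Any point within $\zeta_*/\nu$ of that minimizer can serve as the origin, with $\zeta=3\kappa\zeta_*$.

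**Definition 1 (Minimax loss).** A *server* is any randomized measurable rule that chooses the models $w_{t,i}$ from the earlier replies (2) and outputs $\hat w$ after $T$ rounds. It knows $\nu,\lambda,\zeta,\beta$ and has unlimited memory and computation. Define
$$\mathcal E(T)=\inf_{\text{servers}}\ \sup_{F_1,\dots,F_I}\ \mathbb E\big[F(\hat w)-F(w^*)\big],$$
where the supremum is over losses satisfying Assumptions 1 and 2.

This definition includes element-wise and weighted aggregation, server momentum, adaptive server optimizers and device selection.

### B. Key Lemmas

The three lemmas use the units of Section III.

**Lemma 1.** Let $M=162\kappa^4\ln^2(1+\sqrt J)$. For $s\in[0,1]$ and $\|w\|\le2$, the following hold.

1. $\int_0^1\phi(s,w)\,ds=f(w)-\min f$.
2. $\phi$ is $M$-Lipschitz in $s$ and $M$-Lipschitz in $w$.
3. For every interval $\mathcal S\subseteq[0,1]$, the function $W_{\mathcal S}(w)=\int_{\mathcal S}\phi(s,w)\,ds$ has a $2\kappa$-Lipschitz gradient.

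*Proof.* See Appendix A. ∎

**Lemma 2.** For $\|w\|\le2$ and $0<\delta\le1$, SAR reports $\phi(s,w)$ with error at most $\delta$ within
$$C\kappa^3\beta^{-2}\ln^4(J)\,\ln(\kappa J/\delta)$$
rounds. This remains true if each retained entry is rounded with absolute error at most $(\delta/(\kappa J))^C$.

*Proof.* See Appendix B. ∎

**Lemma 3.** MGS uses at most $P$ values of $\phi$. If these values are exact, then
$$\|\mathbb E\hat g-\nabla f(w)\|\le\kappa J2^{-L},\qquad 
\mathbb E\|\hat g-\mathbb E\hat g\|^2\le CM^2L^4\min\Big\{\frac JP,\frac{J^2}{P^{3/2}}\Big\}.$$
Errors of at most $\delta$ in the values change $\hat g$ by at most $4JP2^L\delta$ in norm.

*Proof.* See Appendix C. ∎

### C. Convergence of ProbeFL

**Theorem 1 (Exact convergence without error feedback).** Let $I\le J$ and $\Lambda=\ln(\kappa IJT)$. For every $T\ge1$ and every budget schedule,
$$\mathcal E(T)\le C\kappa^{15}\beta^{-3}\Lambda^{17}\,\frac{\zeta^2}{\nu}\,R(J).\tag{9}$$
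The guarantee survives rounding of the retained entries with absolute error at most $\zeta(\kappa IJT)^{-C}$.

*Proof.* Take $\nu=\zeta=1$, so that $\|w^*\|\le1$ and $F(0)-F(w^*)\le1/2$. Set
$$\epsilon=\frac1{IT},\quad L=\Big\lceil\log_2\frac{\kappa J}{\epsilon}\Big\rceil,\quad\delta=\frac{\epsilon}{4JT2^L},\quad S=\Big\lceil\kappa\ln\frac1\epsilon\Big\rceil .$$
By Lemma 2, one evaluation to accuracy $\delta$ fits in $T_0\le C\kappa^3\beta^{-2}\Lambda^5$ rounds and tolerates the stated rounding. Let $P=\lfloor T/(ST_0)\rfloor$, and note that $ST_0\le C\kappa^4\beta^{-2}\Lambda^6$.

If $R(J)=1$, the output $0$ satisfies (9). It also does so if $P<2$, because $I\le J$ then gives $R(J)\ge T^{-3/2}\ge(2ST_0)^{-3/2}$.

Otherwise, run $S$ steps of ProbeFL with $P$ evaluations per device and step. Let $v$ be the variance bound in Lemma 3. Given the current model, the estimates formed from exact values are independent across devices. Their biases are at most $\epsilon$, and the evaluation errors change each by at most $\epsilon$. Hence the averaged gradient has root mean square error at most $\sigma=2\epsilon+\sqrt{v/I}$.

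An exact gradient step of size $1/\kappa$ contracts the distance to $w^*$ by $1-1/\kappa$, and the projection does not increase it. The root mean square distance $\rho_k$ after $k$ steps therefore satisfies
$$\rho_{k+1}\le(1-1/\kappa)\rho_k+\sigma/\kappa,\qquad\text{so}\qquad\rho_S\le\epsilon+\sigma.$$
Since $P\ge T/(2ST_0)$ and $\epsilon^2\le R(J)$, the expected excess loss is at most
$$\tfrac\kappa2\rho_S^2\le C\kappa M^2L^4(ST_0)^{3/2}R(J),$$
which gives (9). ∎

### D. Limit of All Aggregation Schemes

**Theorem 2 (Lower bound for every server).** Let $\kappa\ge2$ and $m=\lfloor(J-K^{\max})/2\rfloor\ge1$. For every $I\ge2$, every $T\ge1$ and every budget schedule,
$$\mathcal E(T)\ge\frac{c}{\ln(2mIT)}\cdot\frac mJ\cdot\frac{\zeta^2}{\nu}\,R(m).\tag{10}$$

*Proof.* See Appendix D. ∎

A server can simulate any further processing of (2). Theorem 2 therefore also applies when the retained entries are quantized and encoded, as they are in [1].

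**Corollary 1 (Optimal rate).** Fix $\kappa\ge2$ and $0<\beta\le\bar\beta<1$. Suppose that $K^{\max}\le\bar\beta J$ and $J\ge\max\{I,\,2/(1-\bar\beta)\}$. Then
$$\mathcal E(T)=\tilde\Theta\Big(\frac{\zeta^2}{\nu}\min\Big\{1,\ \frac{J}{IT},\ \frac{J^2}{IT^{3/2}}\Big\}\Big),$$
where $\tilde\Theta$ hides powers of $\ln(IJT)$ and constants depending on $\kappa,\beta,\bar\beta$.

*Proof.* We have $m\ge(1-\bar\beta)J/4$ and $R(m)\ge(m/J)^2R(J)$. Apply Theorems 1 and 2. ∎

## V. Comparisons and Scope

Table I places the result among known guarantees, for fixed $\kappa$ and fixed retained fractions.

**Table I. Excess loss after $T$ rounds.**

| Scheme | Change to the device | Guarantee |
|---|---|---|
| Plain averaging [2] | none | can diverge |
| AnycostFL [1] | none | needs a common minimizer |
| Unbiased compression [7] | new compressor | $O(1/(IT))$ for large $T$ |
| EF21 [5] | memory of $J$ numbers | $\exp(-\Omega(T))$ |
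| ProbeFL (Theorem 1) | none | $\tilde O(R(J))$ |
| Any server (Theorem 2) | none | $\tilde\Omega(R(J))$ |

One vector of device memory changes the dependence of the round count on the inverse accuracy from polynomial to logarithmic. Without a change to the device, discarding just two entries per message already rules out linear convergence.

Typical systems operate in the first phase of (1). The CIFAR-10 experiments in [1] use 60 devices, a few hundred rounds and about $3.5\times10^6$ parameters, so $IT\ll J$. In this range, a better aggregation rule cannot remove the worst-case error floor.

The results have the following limits. The dependence on $\kappa$ and $\beta$ and the logarithmic factors are not tight. They are large, so ProbeFL establishes what is possible and is not a practical recommendation; we report no experiments. Theorem 1 assumes full local gradients and entry-wise sparsification. It also sends different models to different devices. With a single broadcast model, the devices can be served in turn at the cost of a factor $I$ in rounds.

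## VI. Conclusion

We determined, up to logarithmic factors, how the best accuracy of FL with memoryless sparsifying devices depends on the numbers of devices, parameters and rounds. A server alone can remove the bias of sparsification and reach the exact optimum. In the worst case it needs about as many messages as parameters to begin doing so, and its eventual rate is $T^{-3/2}$. The sharp dependence on the condition number and on very small budgets remains open.

## Appendix A: Proof of Lemma 1

Put $G=3\kappa$, $H=9\kappa^2$ and $\Lambda_0=\ln(1+\sqrt J)\ge1$. Then $\|\nabla f(w)\|\le G$, and
$$\tau'(s)=\Lambda_0\big(\tau(s)+G/\sqrt J\big),\qquad\tau''(s)=\Lambda_0\tau'(s).$$

*Sparsity.* Let $u=u(\tau,w)$ and $g=\nabla f(w+u)$, so that $-g\in\tau\,\partial\|u\|_1$. Since $\langle g,u\rangle\le0$, strong convexity gives
$$\|u\|^2\le\langle g-\nabla f(w),u\rangle\le G\|u\|.$$
Thus $\|u\|\le G$ and $\|g\|\le2\kappa G$. On the support of $u$ we have $|g^{[j]}|=\tau$, and this support has at most $J$ elements. Therefore
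$$\sqrt{|\mathrm{supp}\,u|}\le k(\tau):=\frac{H}{\tau+G/\sqrt J},\qquad \tau'(s)\,k(\tau(s))=\Lambda_0H.$$
For every vector $\bar u$, it follows that
$$\|u\|_1-\|\bar u\|_1\le k(\tau)\|u-\bar u\|.\tag{11}$$

*Claim 2.* Let $\bar u=u(\tau,\bar w)$. Monotonicity of $\partial\|\cdot\|_1$ gives $\langle\nabla f(w+u)-\nabla f(\bar w+\bar u),u-\bar u\rangle\le0$. Hence
$$\|u-\bar u\|^2\le\langle\nabla f(\bar w+\bar u)-\nabla f(w+\bar u),u-\bar u\rangle\le\kappa\|w-\bar w\|\,\|u-\bar u\|.$$
By (11) and symmetry, $\phi$ is $\kappa\Lambda_0H$-Lipschitz in $w$, and $\kappa\Lambda_0H\le M$.

Next let $\bar u=u(\bar\tau,w)$ with $\bar\tau>\tau$. Adding the strong convexity inequalities at the two minimizers gives $\|u-\bar u\|^2\le(\bar\tau-\tau)(\|u\|_1-\|\bar u\|_1)$. With (11), this yields
$$0\le\|u\|_1-\|\bar u\|_1\le k(\tau)^2(\bar\tau-\tau).$$
So $\phi$ is Lipschitz in $s$. Since $\|u\|_1\le k(\tau)G$, almost everywhere
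$$|\partial_s\phi|\le\tau''kG+(\tau'k)^2\le2\Lambda_0^2H^2=M.$$

*Claims 1 and 3.* Let $V(\tau,w)=\min_u\Phi(u)$. Testing each minimizer in the other problem gives
$$(\bar\tau-\tau)\|\bar u\|_1\le V(\bar\tau,w)-V(\tau,w)\le(\bar\tau-\tau)\|u\|_1.$$
Thus $\partial_\tau V=\|u(\tau,w)\|_1$, and
$$\int_{s_1}^{s_2}\phi(s,w)\,ds=V(\tau(s_2),w)-V(\tau(s_1),w).$$
We have $V(0,w)=\min f$. Also $V(G,w)=f(w)$, because $\|\nabla f(w)\|_\infty\le G$. This proves Claim 1.

The function $V(\tau,\cdot)$ is convex. Keeping $u$ fixed shows that
$$V(\tau,\bar w)\le V(\tau,w)+\langle g,\bar w-w\rangle+\tfrac\kappa2\|\bar w-w\|^2$$
for all $w,\bar w$. It therefore has a $\kappa$-Lipschitz gradient, and Claim 3 follows. ∎

## Appendix B: Proof of Lemma 2

Consider one sweep and let $g_t=\nabla f(w+u_t)$. We allow the reply to carry an error $\xi_t$ on its retained entries, with $\|\xi_t\|\le a$. We show that rules (a) and (b) decrease $\Phi$ by at least $E$, and that rule (c) returns a point with
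$$\Phi(\tilde u)-\min\Phi\le19\kappa nE.\tag{12}$$

*Step 1: descent.* Soft thresholding is nonexpansive and preserves the order of magnitudes. Hence
$$\|\mathrm{soft}(g_t)\|\le\frac{\|r_t\|+a}{\sqrt\beta},\qquad\langle g_t,r_t\rangle-\tau\|r_t\|_1\ge\|r_t\|^2-a\|r_t\|.\tag{13}$$
By construction, $\|d_t\|\le a$ and $\|u_{t+1}\|_1\le\|u_t\|_1-\|d_t\|_1+\|r_t\|_1/(2\kappa)$. Also $-\langle g_t,d_t\rangle-\tau\|d_t\|_1\le a\|\mathrm{soft}(g_t)\|$. Smoothness of $f$ now gives
$$\begin{aligned}
\Phi(u_{t+1})-\Phi(u_t)&\le\frac{a(\|r_t\|+a)}{\sqrt\beta}-\frac{\|r_t\|^2-a\|r_t\|}{2\kappa}+\kappa a^2+\frac{\|r_t\|^2}{4\kappa}\\
&\le\frac{3a\|r_t\|}{2\sqrt\beta}-\frac{\|r_t\|^2}{4\kappa}+\frac{2\kappa a^2}{\beta}\\
&\le-\frac{\|r_t\|^2}{8\kappa}+\frac En .
\end{aligned}$$
Under rule (a), summing gives $\Phi(u_n)\le\Phi(u_0)-E$. In every case $\Phi(u_t)\le\Phi(u_0)+E$ for all $t\le n$. Under rule (b), strong convexity then gives
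$$\Phi\Big(\frac{u_0+u_t}2\Big)\le\Phi(u_0)+\frac E2-\frac{\|u_t-u_0\|^2}{8}\le\Phi(u_0)-E.$$

*Step 2: under rule (c), every coordinate is released.* Suppose that $t+p\le n-1$ and $j\in\mathcal C_{t+p}$. Up to time $t+p$, coordinate $j$ has moved only toward zero and has not reached it. In each of the steps $t,\dots,t+p-1$ it therefore moved by at least $a/\sqrt{|\mathcal C_t|}$. Since rule (b) does not apply,
$$\frac{|\mathcal C_{t+p}|}{|\mathcal C_t|}\,p^2a^2\le\|u_{t+p}-u_0\|^2<12E=\frac{84\kappa Bp\,a^2}{\beta}\le\frac{p^2a^2}2.$$
So a nonempty set $\mathcal C_t$ loses more than half its elements in $p$ steps. As $2^{B-1}\ge J$, the set $\mathcal C_{(B-1)p}$ is empty.

*Step 3: the certificate.* Since rule (a) does not apply, the length of the sweep satisfies
$$\ell:=\sum_{t<n}\|u_{t+1}-u_t\|\le na+\frac{\sqrt{16\kappa nE}}{2\kappa}\le\frac{7na}{\sqrt\beta}.$$
By (13) and $n\beta\ge168$, we also have
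$$\|\mathrm{soft}(g_0)\|\le\frac{12\kappa a\sqrt n}{\beta}\le\frac{\kappa na}{\sqrt\beta}.$$

Suppose that $\tilde u^{[j]}=0\ne u_0^{[j]}$. By Step 2, coordinate $j$ reached or crossed zero, so $|u_0^{[j]}|\le\sum_t|u_{t+1}^{[j]}-u_t^{[j]}|$. The triangle inequality gives $\|\tilde u-u_0\|\le\ell$.

Suppose that $\tilde u^{[j]}\neq0$ has sign $\sigma$. Then $\sigma(g_t^{[j]}+\xi_t^{[j]})<-\tau$ for some $t$, and so
$$-|\mathrm{soft}(g_0)^{[j]}|\le\sigma g_0^{[j]}+\tau\le\sum_{t<n}\big(|g_{t+1}^{[j]}-g_t^{[j]}|+|\xi_t^{[j]}|\big).$$
If $\tilde u^{[j]}=0$, the distance from $g_0^{[j]}$ to $[-\tau,\tau]$ is $|\mathrm{soft}(g_0)^{[j]}|$. Thus $-g_0$ is within $\|\mathrm{soft}(g_0)\|+\kappa\ell+na$ of $\tau\,\partial\|\tilde u\|_1$.

Finally, $\|\nabla f(w+\tilde u)-g_0\|\le\kappa\ell$. So $\Phi$ has a subgradient at $\tilde u$ of norm at most $16\kappa na/\sqrt\beta$. Strong convexity bounds the gap by $128\kappa^2n^2a^2/\beta\le19\kappa nE$, which is (12).

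*Step 4: counting rounds.* Initially the gap is at most $f(w)-\min f\le G^2/2\le5\kappa^2$. Suppose that it is at most $\Delta$ and that $E=\Delta/(38\kappa n)$. At most $38\kappa n$ sweeps can end by rule (a) or (b) before one ends by rule (c). That sweep leaves a gap of at most $\Delta/2$. One halving thus takes at most $C\kappa n^2\le C\kappa^3\beta^{-2}\ln^4J$ rounds.

A gap of $\Delta$ gives an $\ell_1$ error of at most $\sqrt{2J\Delta}$, so the stopping rule is valid. It is met after $C\ln(\kappa J/\delta)$ halvings. Since $\beta\ge1/J$, every step length used satisfies $a/\sqrt J\ge(\delta/(\kappa J))^C$. This proves the claim on rounding. ∎

## Appendix C: Proof of Lemma 3

Let $e$ be a uniform unit vector. The Poincaré inequality on the sphere bounds the variance of an $A$-Lipschitz function of $e$ by $A^2/(J-1)$. For an odd $A$-Lipschitz function $\chi$, it gives
$$\mathbb E\chi(e)^2\le2A^2/J.\tag{14}$$
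Differentiating in $e$ gives two further facts on the unit ball.

- If $\varphi$ is $A$-Lipschitz, then $D_h\varphi$ is odd and $A$-Lipschitz.
- If $\nabla\varphi$ is $A$-Lipschitz, then $D_h\varphi(e)-\langle\nabla\varphi(w),e\rangle$ is odd, $Ah$-Lipschitz, and bounded by $Ah$.

*Small budgets.* By Lemma 1, the mean of (7) is $J\,\mathbb E[D_hf(e)e]$. Since $J\,\mathbb E[ee^\top]$ is the identity, the bias is at most $\kappa Jh$. By (14), the variance is at most $2JM^2/N\le8JM^2/P$. In this case $J/P\le2\sqrt{L+1}\,J^2/P^{3/2}$, so the stated bound holds.

*Large budgets.* Given $e$ and the dyadic interval $\mathcal S$, the mean of $Y_l$ is $2^l\mathcal D_lW_{\mathcal S}(e)$. Averaging over $\mathcal S$ and summing over $l$ gives
$$\mathbb E\Big[\sum_lY_l\,\Big|\,e\Big]=D_{h_L}f(e).$$
The bias of (8) is therefore at most $\kappa Jh_L\le\kappa J2^{-L}$.

The map $s\mapsto\mathcal D_l\phi_s(e)$ is $2M/h_l$-Lipschitz. It varies by at most $2M/(h_0N)$ on a cell of length $2^{-l}/N$. The $N$ samples are independent and $h_0^4=J/N^3$, so
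$$\mathrm{Var}(Y_l\mid e,\mathcal S)\le\frac{M^2}{h_0^2N^3}=\frac{M^2h_0^2}{J}.$$

For $l\ge1$, Claim 3 of Lemma 1 shows that the conditional mean $2^l\mathcal D_lW_{\mathcal S}(e)$ is odd in $e$ with Lipschitz constant $2^l\cdot2\kappa(h_l+h_{l-1})=6\kappa h_0$. For $l=0$, the same bound holds after subtracting $\langle\nabla f(w),e\rangle$. By (14), each of these functions has second moment at most $72\kappa^2h_0^2/J\le M^2h_0^2/J$.

The triangle inequality in $L^2$ over the levels, followed by a sum over the orthonormal basis, gives
$$\mathbb E\|\hat g-\nabla f(w)\|^2\le2(L+1)^2M^2h_0^2\le CM^2L^4\frac{J^2}{P^{3/2}}.$$
In this case $J^2/P^{3/2}\le J/P$, so the stated bound holds again.

*Cost and errors.* The two estimators use at most $2N$ and $4(L+1)JN$ values, respectively. Both numbers are at most $P$. Errors of size $\delta$ change (7) by at most $J2^L\delta$. They change (8) by at most $4\sqrt J\delta/h_L\le4JP2^L\delta$. ∎

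## Appendix D: Proof of Theorem 2

We construct random losses for which each reply reveals at most one linear measurement of one hidden vector. The minimizer depends on a weighted sum of all the hidden vectors.

*Step 1: the instance.* Write $w=(x,z)\in\mathbb R^{J-m}\times\mathbb R^m$, and set
$$N=\lceil2T/m\rceil,\qquad Q=\min\{I,\lceil2IT/m\rceil\}.$$
Considering the cases $2T\le m$ and $2T>m$ separately gives
$$2IT/m\le QN\le1+4IT/m.\tag{15}$$
Split the devices into $Q$ groups whose sizes differ by at most one. Group $q$ contains a fraction $\omega_q\ge1/(2Q)$ of the devices. Choose numbers $\sigma_i$ with $\sum_i\sigma_i=0$ and $1\le|\sigma_i|\le2$.

Fix a smooth odd function $\psi:\mathbb R\to[-1,1]$ with $\psi(y)=y$ for $|y|\le1/8$ and $\psi(y)=0$ for $|y|\ge1/4$. Let $\Psi(z)$ apply $\psi$ to each entry. Fix a smooth $\gamma:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and put
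$$\gamma_k(x)=\gamma\big(16N\|x\|^2/m-k+1\big),\qquad1\le k\le N.$$

For a large absolute constant $C_0$ and a small absolute constant $\epsilon\le1/8$, let
$$\Gamma^2=C_0\ln(2mIT),\quad Z=m+\sqrt{mN},\quad b=\frac{\epsilon}{\Gamma N}\sqrt{\frac mZ},\quad\theta=\frac{\Gamma\sqrt{mZ}}N.$$
These parameters satisfy
$$b\theta N^2=\epsilon m,\qquad b\Gamma N\le\epsilon,\qquad b\Gamma^2Z=\epsilon\theta.\tag{16}$$
Draw independent standard Gaussian vectors $v_{q,k}\in\mathbb R^m$. A device $i$ in group $q$ has the loss
$$F_i(w)=\tfrac12\|w\|^2+\sigma_i\langle\mathbf 1,x\rangle+U_q(w),\qquad 
U_q(w)=b\theta\sum_{k=1}^N\gamma_k(x)\,\psi\Big(\frac{\langle v_{q,k},\Psi(z)\rangle}{\theta}\Big).$$
Finally, put $\bar v=\sum_{q,k}\omega_qv_{q,k}$.

*Step 2: a likely event.* Let $\mathcal G$ be the event that, for all $q$, $k$ and $y\in[-N,N]^m$,
$$\|v_{q,k}\|_\infty\le\Gamma,\qquad|\langle v_{q,k},\bar v\rangle|\le\Gamma^2Z,\qquad\Big\|\sum_{l\ge k}\psi''(\langle v_{q,l},y\rangle)\,v_{q,l}v_{q,l}^\top\Big\|\le\Gamma^2Z.\tag{17}$$
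We show that $\Pr(\mathcal G)\ge23/24$ when $C_0$ is large.

The first condition fails with probability at most $2QNm\exp(-\Gamma^2/2)$.

Given $v_{q,k}$, the product $\langle v_{q,k},\bar v\rangle$ is Gaussian with mean $\omega_q\|v_{q,k}\|^2$ and variance at most $N\|v_{q,k}\|^2$. The first condition gives $\|v_{q,k}\|\le\Gamma\sqrt m$. So the second condition adds at most $2QN\exp(-\Gamma^2/2)$ to the failure probability.

For the third condition, fix $q$, $k$, $y$ and a unit vector $e$. The variables $\psi''(\langle v_{q,l},y\rangle)\langle v_{q,l},e\rangle^2$ are independent. They are centered because $\psi''$ is odd, and each is dominated by a constant times a squared standard Gaussian. By Bernstein's inequality [22, Theorem 2.8.1], their sum exceeds $t$ in magnitude with probability at most $2\exp(-c\min\{t^2/N,t\})$. For $t=\Gamma^2Z/4$, this is at most $2\exp(-c\Gamma^2m)$.

Let $e$ range over a $1/4$-net of the sphere with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest magnitude of its quadratic form on this net. Under the first condition, the matrix in (17) is $CN\Gamma^3m^{3/2}$-Lipschitz in $y$. A fixed grid of $(C\Gamma mN)^{Cm}$ values of $y$ thus approximates it within $1\le\Gamma^2Z/2$. The third condition therefore adds at most
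$$2QN\,9^m(C\Gamma mN)^{Cm}\exp(-c\Gamma^2m).$$
Since $Q\le I$ and $N\le2T$, the three terms sum to at most $1/24$ for large $C_0$.

*Step 3: the losses are admissible on $\mathcal G$.* At each $x$, at most one $\gamma_k$ has nonzero derivatives, and
$$\|\nabla\gamma_k\|\le CN/\sqrt m,\qquad\|\nabla^2\gamma_k\|\le CN^2/m.$$
The gates before it equal $0$ and those after it equal $1$. So $(\gamma_l(x))_l$ is a convex combination of two indicator vectors of sets of the form $\{l\ge k\}$. Differentiating $U_q$ and using (17) with $y=\Psi(z)/\theta\in[-N,N]^m$ gives
$$\|\nabla^2_{xx}U_q\|\le\frac{Cb\theta N^2}m,\quad\|\nabla^2_{xz}U_q\|\le Cb\Gamma N,\quad\|\nabla^2_{zz}U_q\|\le Cb\Gamma N+\frac{Cb\Gamma^2Z}\theta,$$
$$\|\nabla_xU_q\|\le Cb\theta N/\sqrt m,\qquad\|\nabla_zU_q\|_\infty\le Cb\Gamma N.$$
By (16), for small $\epsilon$ we have everywhere
$$\|\nabla^2U_q\|\le\tfrac13,\qquad\|\nabla_xU_q\|\le\tfrac14\sqrt m,\qquad\|\nabla_zU_q\|_\infty\le\tfrac14.\tag{18}$$
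Hence the Hessian of each $F_i$ has eigenvalues in $[2/3,4/3]$. Since $\nabla\gamma_k(0)=0$, we also have $\|\nabla F_i(0)\|\le2\sqrt J$.

Put $z^*=-b\bar v$. By (16) and (17), $\|z^*\|_\infty\le\epsilon$ and $|\langle v_{q,k},z^*\rangle|\le\epsilon\theta$. At $(0,z^*)$, every occurrence of $\psi$ is in its linear range and every gate equals $1$. Thus $\nabla F(0,z^*)=(0,\,z^*+b\bar v)=0$, and $w^*=(0,z^*)$.

*Step 4: what a reply reveals.* We claim that on $\mathcal G$, for every $w$ and every $K\le K^{\max}$,
$$\mathrm{top}_K\big(\nabla F_i(w)\big)=\mathrm{top}_K\big((\nabla_xF_i(w),\ z)\big).\tag{19}$$
If $\|x\|\ge\sqrt m/4$, all gates vanish and the two vectors coincide.

Otherwise (18) gives $\|\nabla_xF_i-\sigma_i\mathbf 1\|<\sqrt m/2$. Fewer than $m$ entries of this difference have magnitude at least $1/2$. So at least $J-2m\ge K^{\max}$ entries of $\nabla_xF_i$ exceed $1/2$ in magnitude. The two vectors in (19) differ only at entries with $|z^{[j]}|<1/4$. By (18), these entries are below $1/2$ in magnitude in both vectors, so they are discarded in both. This proves (19).

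The right side of (19) depends on the hidden vectors through at most one number, $\langle v_{q,k},\Psi(z)\rangle$, where $k$ is determined by $x$.

*Step 5: the remaining uncertainty.* Run the server with the right side of (19) as its replies, for every value of the hidden vectors. On $\mathcal G$, this run agrees with the true one.

Condition on the server's random choices and on the at most $IT$ linear measurements. Each measurement direction is determined by the earlier measurements. By induction, the $v_{q,k}$ remain independent Gaussians, and the covariance of each is the projection orthogonal to its measured directions. The ranks of these projections sum to at least $QNm-IT$, which is at least $QNm/2$ by (15). The conditional covariance of $z^*$ therefore has trace at least
$$\Sigma:=\frac{b^2}{4Q^2}\cdot\frac{QNm}2=\frac{\epsilon^2m}{8\Gamma^2\,QN\,(1+\sqrt{N/m})}.$$
By (15) and $N\le1+2T/m$,
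$$QN\big(1+\sqrt{N/m}\big)\le C\Big(1+\frac{IT}m\Big)\Big(1+\frac{\sqrt T}m\Big)\le\frac C{R(m)}.$$
Hence $\Sigma\ge c\,mR(m)/\Gamma^2$.

Let $X=\|\hat z-z^*\|^2$, where $\hat z$ is the second block of the output. Conditionally, $X$ is the squared norm of a Gaussian vector. So $\mathbb EX\ge\Sigma$ and $\mathbb EX^2\le3(\mathbb EX)^2$. The Paley–Zygmund inequality gives $\Pr(X\ge\Sigma/2)\ge1/12$. This event and $\mathcal G$ hold together with probability at least $1/24$. Some fixed instance in $\mathcal G$ therefore satisfies
$$\mathbb E\|\hat w-w^*\|^2\ge\Sigma/48.$$

*Step 6: scaling.* Let $\rho=\zeta/(3\nu\sqrt J)$, and replace $F_i(w)$ by $\frac32\nu\rho^2F_i(w/\rho)$. This only rescales queries and replies. The new Hessians have eigenvalues in $[\nu,2\nu]$, and Assumption 2 holds. By strong convexity, the expected excess loss is at least $\nu\rho^2\Sigma/96$, which gives (10). ∎
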